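# Achievable distributional robustness when the representation is not identified

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structural assumptions on distribution shift often concern latent variables that are observed only through an unknown nonlinear decoder. Existing guarantees for such models first identify the decoder, which is impossible when training environments are few. We determine the best achievable robustness in this case, for an arbitrary latent model of the shifts. The answer is governed by the training posterior of the environment and the label. If this posterior has rank at most $d-2$ in dimension $d$, the worst-case robust risk of every predictor equals an explicit distributionally robust objective, and the rank condition is sharp. For classification, with no rank condition, post-processing any accurate estimate of the posterior approaches a limit that no learning algorithm can beat. For compact latent classes we give a formula for this limit in which the decoder no longer appears. Finally, we analyze Gaussian latent additive shifts with hidden confounding. Under mean shifts, the unknown decoder costs nothing, however few the environments. Under generic variance shifts, the achievable risk stays bounded in the shift strength exactly when there are at least $\lfloor d/2\rfloor$ shifted environments, whereas one suffices in the linear model.

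## 1 Introduction

A predictor deployed outside its training distribution can only be trusted under an assumption on how the test distribution may differ. Such an assumption defines a *robustness set* of feasible test distributions, and the *robust risk* is the largest risk over this set. In distributionally robust optimization (DRO), the set is a divergence ball chosen by the user [4]. In causality-oriented robustness, it is derived from a structural model [2, 3] and may depend on parameters that the training data do not determine.

Kostin, Gnecco and Yang [1] address this ambiguity with the *worst-case robust risk*

$$
\mathfrak R(h)=\sup_{\text{models that fit the training distributions}}\ \ \sup_{Q\text{ in the model's robustness set}}\mathcal R(h;Q).
$$

Its infimum $\mathfrak M$ over predictors $h$ is the best achievable robustness. They study these quantities for linear predictors in a linear model with additive shifts. They name linearity as their main limitation, and ask for extensions to latent shifts behind a nonlinear map, to more general shift models, and to classification.

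The first extension changes the nature of the problem. If $X=g(Z)$ for an unknown diffeomorphism $g$, the fitting models can form an infinite-dimensional set. Available guarantees avoid this by assuming enough to identify $g$ up to an affine map [6–9]. Without such assumptions, $g$ is determined only up to maps that preserve the training distributions [10, 11], and particular methods are known to fail [12]. Neither fact says what remains achievable. We therefore ask:

> *If the structural assumptions concern latent variables and the decoder is unknown, how robust can any predictor be, and what must it learn from the data?*

Let $s(x)$ be the posterior of the environment and the label given $X=x$ in the training data. This is the target of ordinary empirical risk minimization (ERM) with the logarithmic loss. We prove three results.

- **Theorem 3.1** computes $\mathfrak R(h)$ for every predictor, every latent model and general losses, when $s$ has rank at most $d-2$. The unknown decoder turns the structural assumption into a DRO problem. Averaging a predictor over the connected components of the level sets of $s$ never makes it less robust.
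- **Theorem 3.2** reduces robust classification to in-distribution learning, for every latent model. A two-stage learner that estimates $s$ and then post-processes it is asymptotically locally minimax.
- **Theorem 3.3** treats the Gaussian latent version of the model in [1]. The extension anticipated there holds exactly for mean shifts. For variance shifts it fails below a sharp number of environments.

The main tool is an approximation theorem (Lemma B.3). Diffeomorphisms that preserve the training distributions *exactly* can imitate every measure-preserving random rearrangement of the components of the level sets of $s$. Appendix A discusses related work, and Appendix B contains the proofs.

## 2 Setting

We describe the latent models, then the robust risk, and finally its partially identified version.

### 2.1 Data distribution and a model of latent shifts

Throughout, $d\ge2$, "smooth" means $C^\infty$, and $\mathrm{TV}\in[0,1]$ is the total variation distance. A law on $\mathbb R^d$ is *regular* if it has a smooth positive density.

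**Data generating process.** A training point consists of covariates $X$ and an annotation $V$ in a standard Borel space $\mathcal V$. Typically $V=(E,Y)$ contains the environment and the label. At test time we predict $Y$, which lies in a Polish space $\mathcal Y$.

The structural assumption is an arbitrary family $\Theta$ of latent models. Each $\theta\in\Theta$ specifies

- a training law $P_\theta$ of $(Z,V)$, whose $Z$-marginal $\mu_\theta$ is regular;
- a nonempty set $\mathcal Q_\theta$ of *test laws*, that is, laws of $(Z,Y)$ with absolutely continuous first marginal.

We observe $X=g(Z)$, where the *decoder* $g$ is an unknown smooth diffeomorphism of $\mathbb R^d$. Data on a known submanifold diffeomorphic to $\mathbb R^d$ are covered by passing to a chart.

For a map $T$ or a Markov kernel $K$, we write $TQ$ or $KQ$ for the law obtained by applying it to the first coordinate. The observed training law is $P=g^\star P_{\theta^\star}$, and $\mu$ is its $X$-marginal.

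*Example 1.* The family $\Theta$ may consist of latent structural causal models with hidden confounders and any prescribed interventions, provided the laws have the densities required above. Unsupervised domain adaptation is also included: the label in $V$ is left blank in the target environment.

### 2.2 The robust risk

A predictor $h$ is a Markov kernel from $\mathbb R^d$ to a Polish action space $\mathcal A$, so randomization is allowed. The loss $\ell:\mathcal A\times\mathcal Y\to[0,\infty]$ is lower semicontinuous. The risk is $\mathcal R(h;Q)=\mathbb E_Q\int\ell(a,Y)\,h(X,da)$. The robust risk in the model $(\theta,g)$ is $\sup_{Q\in\mathcal Q_\theta}\mathcal R(h;gQ)$.

### 2.3 Partially identifiable robustness framework

**Definition 1.** For $\varepsilon\ge0$, let

$$
\mathfrak R_\varepsilon(h)=\sup_{(\theta,g):\ \mathrm{TV}(gP_\theta,P)\le\varepsilon}\ \sup_{Q\in\mathcal Q_\theta}\mathcal R(h;gQ),\qquad
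\mathfrak M_\varepsilon=\inf_h\mathfrak R_\varepsilon(h),\qquad
\mathfrak M_+=\lim_{\varepsilon\downarrow0}\mathfrak M_\varepsilon .
$$

At $\varepsilon=0$, the supremum runs over the observationally equivalent set $\Theta_{\rm eq}=\{(\theta,g):gP_\theta=P\}$. Thus $\mathfrak R=\mathfrak R_0$ and $\mathfrak M=\mathfrak M_0$ are the quantities of [1], with the infimum taken over all predictors. The limit $\mathfrak M_+\ge\mathfrak M$ also accounts for models that no finite sample can distinguish from $P$.

## 3 Theoretical results for an unknown decoder

We first compute the population quantities, then turn to finite samples, and finally specialize to additive shifts.

### 3.1 Minimax robustness results at the population level

**Assumption 3.1.** There is a smooth map $s:\mathbb R^d\to\mathbb R^r$ such that $s(X)$ and the posterior $P(V\in\cdot\mid X)$ generate the same $\sigma$-field up to null sets. The open set $U$ on which $Ds$ attains its maximal rank $k$ satisfies $\mu(U)=1$.

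The assumption holds, for any decoder, if $\mathcal V$ is finite and the latent densities are real-analytic. Then $k\le|\mathcal V|-1$. In particular, $k\le d-2$ whenever the number of classes times the number of environments is less than $d$.

A *leaf* is a connected component of a level set of $s|_U$. Let $\lambda(x)$ be a Borel label of the leaf through $x$, as constructed in Appendix B.1. Let $G$ be the group of diffeomorphisms that preserve $\mu$ and map each leaf onto itself. Every $T\in G$ satisfies $TP=P$, so composing a fitting decoder with $T$ gives another fitting decoder.

Call a kernel $K$ *admissible* if $X\sim\mu$ and $X'\sim K(X,\cdot)$ satisfy $X'\sim\mu$ and $\lambda(X')=\lambda(X)$ almost surely. For a test law $Q$, define

$$
\mathcal B(Q)=\{KQ:\ K\text{ admissible}\}.
$$

The *leaf average* of a predictor is $\bar h(x,\cdot)=\int h(x',\cdot)\,\mu(dx'\mid\lambda(x))$.

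**Theorem 3.1 (Worst-case robust risk).** Let Assumption 3.1 hold.

(a) If $k\le d-2$, then for every predictor $h$ and every test law $Q$,

$$
\sup_{T\in G}\mathcal R(h;TQ)=\sup_{Q'\in\mathcal B(Q)}\mathcal R(h;Q').\tag{1}
$$

Consequently,

$$
\mathfrak R(h)=\sup_{(\theta,g)\in\Theta_{\rm eq}}\ \sup_{Q\in\mathcal Q_\theta}\ \sup_{Q'\in\mathcal B(gQ)}\mathcal R(h;Q').\tag{2}
$$

(b) Suppose in addition that $U\cap\{s=s(x)\}$ is connected for almost every $x$. Then in (2) it suffices to use one arbitrary fitting decoder for each $\theta$ that has one.

If also $\mathcal Y$ is finite, write $\rho^Q=(dQ(\cdot,y)/d\mu)_{y\in\mathcal Y}$ and take $s$ bounded, without loss of generality. Then

$$
\mathcal B(Q)=\big\{\text{test laws }Q':\ \mathbb E_\mu f(s,\rho^{Q'})\le\mathbb E_\mu f(s,\rho^{Q})\text{ for all convex }f\big\}.\tag{3}
$$

(c) Suppose that $k\le d-2$, or that $k=r=d-1$ and the level sets of $s$ are compact. Then $\mathfrak R(\bar h)\le\mathfrak R(h)$ for every $h$. Hence $\mathfrak M$ is the infimum of $\mathfrak R$ over predictors that are constant on leaves.

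By (3), an unknown decoder turns a structural assumption into an intersection of $f$-divergence balls. Their radii are dictated by the latent model.

Under covariate shift, the objective has a closed form. Let $\rho=dQ_X/d\mu$, and let $L(x)$ be the expected loss of $h$ at $x$. The conditional law of $Y$ is constant on leaves, so $\mathcal R(h;KQ)=\mathbb E[\rho(X)L(X')]$. The comonotone coupling on each leaf maximizes this. Therefore (1) equals

$$
\mathbb E_\mu\int_0^1F^{-1}_{\rho\mid\lambda}(t)\,F^{-1}_{L\mid\lambda}(t)\,dt,
$$

where the $F^{-1}$ are conditional quantile functions. This is a conditional spectral risk of the loss.

Part (c) applies to every existing method. For the squared loss and a deterministic $h\in L^2(\mu)$, it reads

$$
\mathfrak R(h)\ \ge\ \sup_{(\theta,g)\in\Theta_{\rm eq},\ Q\in\mathcal Q_\theta}\Big\{\mathcal R\big(\mathbb E_\mu[h\mid\lambda];gQ\big)+\mathbb E_{gQ}\operatorname{Var}_\mu(h\mid\lambda)\Big\}.
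$$

Variation along the leaves thus costs at least as much as independent noise, even if it comes from the true causal features.

*Example 2 (The rank condition is sharp).* Let $d=2$, $g^\star=\mathrm{id}$, and let $\Theta$ contain one model. In training, $V=Y$ is a uniform sign, $Z_1\sim N(Y,1)$, and $Z_2\sim N(0,1)$ is independent. At test time, $Z\sim N(0,I)$ and $Y$ indicates whether $|Z_2|$ exceeds its median.

Here $s(x)=x_1$ and $k=d-1$. A fitting decoder preserves $x_1$. On each vertical line it is monotone and preserves $N(0,1)$, so it acts as $x_2\mapsto\pm x_2$. Hence $\mathfrak M=0$ for the 0–1 loss, while every predictor that is constant on leaves has error $1/2$.

### 3.2 Minimax robustness results for finite samples

In this subsection $\mathcal V,\mathcal Y,\mathcal A$ are finite and $0\le\ell\le1$. We drop Assumption 3.1. Let $s(x)$ and $s_\theta(z)$ be the posterior probability vectors of $V$ under $P$ and $P_\theta$. A *head* $\phi$ maps probability vectors to distributions on $\mathcal A$.

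**Algorithm 1.** The inputs are a tolerance $\varepsilon>0$, an estimate $\hat s$ of $s$, and $n$ fresh unlabelled samples from $\mu$.

1. Round $\hat s$ to a finite $\varepsilon$-net $\mathcal N$ of the simplex in TV, obtaining $\tilde s$. Let $\hat p$ be the empirical law of $\tilde s(X)$.
2. For $\theta\in\Theta$ and a Borel map $t:\mathbb R^d\to\mathcal N$, call $(\theta,t)$ *compatible* if $\mathbb E_{\mu_\theta}\mathrm{TV}(s_\theta,t)\le4\varepsilon$ and $\mathrm{TV}(t\mu_\theta,\hat p)\le2\varepsilon$.
3. Return $\hat h=\hat\phi\circ\tilde s$, where $\hat\phi$ minimizes
$$
W(\phi)=\sup_{(\theta,t)\text{ compatible}}\ \sup_{Q\in\mathcal Q_\theta}\mathcal R(\phi\circ t;Q).
$$

Step 3 minimizes a supremum of linear functions over a finite-dimensional compact convex set. It uses the data only through the histogram $\hat p$, and it fits no decoder.

**Theorem 3.2 (Reduction to in-distribution learning).** Let $\Theta$ be arbitrary.

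(a) For every learning algorithm, every sample size and every $\varepsilon>0$,

$$
\sup_{(\theta,g):\ \mathrm{TV}(gP_\theta,P)\le\varepsilon}\ \sup_{Q\in\mathcal Q_\theta}\mathbb E\,\mathcal R(\hat h;gQ)\ \ge\ \mathfrak M_+,
$$

where $\hat h$ is the algorithm's output on an i.i.d. sample from $gP_\theta$.

(b) Suppose $\mathbb E_\mu\mathrm{TV}(\hat s,s)\le\varepsilon$ and $n\ge(|\mathcal N|+\log(1/\delta))/\varepsilon^2$. With probability at least $1-\delta$, the output of Algorithm 1 satisfies

$$
\mathfrak M_\varepsilon\ \le\ \mathfrak R_\varepsilon(\hat h)\ \le\ \mathfrak M_{13\varepsilon}.
$$

(c) Let $\Theta_P$ be the set of $\theta$ for which $s_\theta(Z)$ under $P_\theta$ has the same law as $s(X)$ under $P$. Then

$$
\mathfrak M_+\ \ge\ \inf_\phi\ \sup_{\theta\in\Theta_P}\ \sup_{Q\in\mathcal Q_\theta}\mathcal R(\phi\circ s_\theta;Q).\tag{4}
$$

Equality holds if $\{(P_\theta,Q):\theta\in\Theta,\ Q\in\mathcal Q_\theta\}$ is compact in TV.

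By Pinsker's inequality, the condition on $\hat s$ holds if its excess logarithmic loss is at most $2\varepsilon^2$. Universally consistent estimators of $s$ exist [21]. Thus, as the sample size grows and then $\varepsilon\downarrow0$, one procedure attains the limit in (a) at every $P$. The additional sample size in (b) does not depend on $d$.

In Example 2, (4) gives $\mathfrak M_+=1/2$ although $\mathfrak M=0$. Identifiability that goes beyond the posterior is lost under arbitrarily small perturbations of the training law.

Restricting the decoders to a class that is dense for locally uniform $C^1$ convergence leaves $\mathfrak M_+$ unchanged, because such convergence moves training and test laws continuously in TV. This applies, for instance, to real-analytic decoders.

### 3.3 Theoretical analysis of latent additive shifts and existing methods

We now place the model of [1], with Gaussian noise, behind an unknown decoder:

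$$
Z=A+\eta,\qquad Y=\beta^\top Z+c^\top\eta+\sigma\zeta,\qquad X=g(Z).
$$

Here $(\eta,\zeta)\sim N(0,I_{d+1})$ is independent of the shift $A$, and $c$ describes hidden confounding. The noise is whitened because $g$ absorbs linear maps.

Environment $e\in\{0,\dots,m\}$ has probability $w_e>0$ and shift $A_e$, with $A_0=0$. We take $V=(E,Y)$ and the squared loss. The robustness set contains all shifts with $\mathbb E AA^\top\preceq M$. Write $b=\beta+c$.

**Theorem 3.3 (Latent additive shifts).**

(a) *Mean shifts.* Let $\Theta$ consist of the models with deterministic shifts $A_e=a_e$, with $\|\beta\|\le C$, and with $M=\gamma M_{\rm seen}+\gamma'\Pi_{\mathcal S^\perp}$. Here $M_{\rm seen}=\sum_ew_ea_ea_e^\top$ has range $\mathcal S\ne\mathbb R^d$. Let subscripts $\mathcal S$ and $\perp$ denote projections onto $\mathcal S$ and $\mathcal S^\perp$, and put $C_{\ker}=(C^2-\|\beta_{\mathcal S}\|^2)^{1/2}$. Then $\mathfrak M=\min_uF(u)$, where

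$$
F(u)=\sigma^2+\|b-u\|^2+\gamma(\beta_{\mathcal S}-u)^\top M_{\rm seen}(\beta_{\mathcal S}-u)+\gamma'(C_{\ker}+\|u_\perp\|)^2 .
$$

This is also the minimax value when $g$ is known. It is attained by an affine combination of the regression function $\mathbb E[Y\mid X,E=0]$ and the logits of $P(E\mid X)$.

(b) *Variance shifts.* Let $m\ge1$, and let $\Theta$ consist of the models with $A_e\sim N(0,\Sigma_e)$ and $\Sigma_e\succ0$ for $e\ge1$, and with $M=\gamma\sum_{e\ge1}w_e\Sigma_e$. For Lebesgue-almost every true $(\beta,c,\Sigma_1,\dots,\Sigma_m)$:

- If $2m+1\ge d$, then $\mathfrak M=\sigma^2+\|c\|^2-c^\top(I+M)^{-1}c$, which is bounded in $\gamma$.
- If $2m+1<d$, then $\mathfrak M\asymp\gamma$ as $\gamma\to\infty$, even if $\theta^\star$ is known.
- If $2m+3\le d$ and $g^\star=\mathrm{id}$, this growth persists when only decoders with $\sup_z\|Dg(z)-I\|\le\delta$ are allowed, for any $\delta>0$.

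The function $F$ is the linear worst-case robust risk of [1] when all unseen directions may shift. Under mean shifts, that theory therefore carries over without loss, even when a single shifted environment leaves almost all of $g$ unidentified. The case $\gamma'=0$ extends anchor regression [2].

Part (b) uses the robustness set of DRIG [3], in which every shift direction has been seen in training. If $2m+1<d$, a method can fit the training law perfectly, apply DRIG to its representation, and certify a risk that is bounded in $\gamma$. Its worst-case robust risk still grows at least linearly. In this regime, guarantees for such pipelines, as in [6], depend essentially on their restrictions on the decoder.

## 4 Conclusion and future directions

When the decoder is unknown, achievable robustness is governed by the training posterior. For classification, a latent structural assumption determines how to post-process that posterior. In the local minimax sense, it gives no reason to learn any further feature. For additive shifts, the cost of the unknown decoder can be zero or unbounded, depending on the type and number of environments.

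We do not claim that Step 3 of Algorithm 1 is efficient for a general latent family, and the closed forms of Theorem 3.3 require Gaussian noise. A natural next problem is to compute the minimax quantity under a fixed Lipschitz bound on the decoder. The last statement of Theorem 3.3 shows that even a very tight bound need not restore the linear theory.

# Appendix

## A Extended related work

**Partial identification.** The worst-case robust risk is due to [1]. A related framework for structural causal models appears in [5]. Gu, Liao and Cai [14] take a worst case over an unidentified rotation of latent factors. Here the ambiguity is an infinite-dimensional group of diffeomorphisms.

**Latent models.** Sola, Bühlmann and Shen [6] prove minimax optimality of DRIG on a representation identified up to an affine map. Von Kügelgen et al. [7] obtain extrapolation guarantees when Gaussian mean shifts span the latent space. Xi and Bloem-Reddy [10] characterize indeterminacies as measure-transporting maps and define when a downstream task is identifiable. We compute the optimal risk when it is not.

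The fact that environment classifiers reveal latent sufficient statistics, which we use in Theorem 3.3, goes back to [15]. Empirical evidence that ERM features suffice for robustness is given in [13], for features richer than the posterior.

**Techniques.** Measure-preserving twists are a standard source of non-identifiability [11]. For constant $s$, Lemma B.3 is essentially the classical approximation of doubly stochastic measures by volume-preserving diffeomorphisms, which is also proved by swapping small cubes [16]. Our version preserves a prescribed map exactly, on leaves of arbitrary topology. Averaging predictors follows the Rao–Blackwell and Hunt–Stein arguments, and (3) is a conditional form of Blackwell's order [20].

## B Proofs

We use three published results.

- **Ekeland [18].** If $F$ is continuous and bounded below on a nonempty complete metric space, there is a point $x_*$ with $F(x)\ge F(x_*)-\frac14\operatorname{dist}(x,x_*)$ for all $x$.
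- **Greene–Shiohama [17].** Any regular law on $\mathbb R^d$, $d\ge2$, can be mapped to any other by a smooth diffeomorphism.
- **Strassen [19].** If integrable random vectors satisfy $\mathbb Ef(\xi')\le\mathbb Ef(\xi)$ for all convex $f$, they can be coupled so that $\mathbb E[\xi\mid\xi']=\xi'$.

### B.1 Preliminaries

Under Assumption 3.1, a *box* is an open subset of $U$ with smooth coordinates $(v,\omega)$ such that

- $(v,\omega)$ ranges over a product of balls in $\mathbb R^k\times\mathbb R^{d-k}$;
- $s$ is an injective function of $v$;
- $\mu$ is Lebesgue measure.

A *plaque* is a set $\{v=\text{const}\}$ in a box. Every point of $U$ has arbitrarily small boxes. Indeed, take coordinates from the constant rank theorem, in which $\mu$ has a density $p$. Replace $\omega_1$ by $\int_0^{\omega_1}p(v,t,\omega_2,\dots)\,dt$, and shrink the domain.

Cover $U$ by boxes $B_1,B_2,\dots$. As in any foliation, the union of the leaves that meet $B_i$ is open. Hence

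$$
\lambda(x)=\big(s(x),\ \min\{i:\text{the leaf of }x\text{ meets }B_i\}\big)
$$

is Borel. It separates leaves, because a level set meets a box in at most one plaque. Given $\lambda(X)$ and $X\in B_i$, the point $X$ is uniform on a plaque. So for $k<d$, the conditional laws $\mu(\cdot\mid\lambda)$ are almost surely atomless.

For kernels or maps, and a regular reference law $\nu$, write $K_n\to K$ if

$$
\int\rho\,(K_nf)\,d\nu\to\int\rho\,(Kf)\,d\nu\qquad\text{for all }\rho\in L^1(\nu)\text{ and all bounded Borel }f.
$$

This notion does not depend on the choice of $\nu$.

**Lemma B.1.** If $K_n\to K$, then $\liminf_n\mathcal R(h;K_nQ)\ge\mathcal R(h;KQ)$ for every predictor $h$ and test law $Q$. The risks converge if $\ell$ is bounded and continuous.

*Proof.* Let $f_1,f_2$ be bounded continuous functions of the target and the action. Under $K_nQ$ and $h$, the expectation of their product is $\int\rho\,K_n(hf_2)\,d\nu$, where $\rho=(dQ_X/d\nu)\,\mathbb E_Q[f_1(Y)\mid X]$. These expectations converge. Such products determine weak convergence on a product of Polish spaces, so the portmanteau theorem applies. ∎

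### B.2 Approximation by diffeomorphisms

**Lemma B.2 (Swaps).** Let $k\le d-2$, and let $x\ne x'$ lie on one leaf. Then they lie on one plaque of some box. In suitable coordinates of this box, let $C,C'$ be sufficiently small congruent cubes centred at $x,x'$. There is a $\mu$-preserving bijection $H$ that exchanges $C$ and $C'$, is the identity elsewhere up to a null set, and satisfies $\inf_{T\in G}\mu(T\ne H)=0$.

*Proof.* **Half-turns.** In a box, write $q=(\omega_1,\omega_2)$, and let $u$ collect the other $d-2$ coordinates. For a rectangle $R=I\times[-a,a]\times[-a',a']$ inside the box, let $H_R(u,q)=(u,-q)$ on $R$, and let $H_R$ be the identity elsewhere.

For an integer $p\ge1$, put

$$
N(q)=\big((q_1/a)^{2p}+(q_2/a')^{2p}\big)^{1/p},
$$

and let $\Phi_t$ be its Hamiltonian flow on $\mathbb R^2\setminus\{0\}$. The orbits are the level curves of $N$. Since $N$ is homogeneous of degree two, they all have the same period $\tau$. The map $q\mapsto-q$ commutes with the flow and is an involution of each orbit without fixed points. Hence it equals $\Phi_{\tau/2}$.

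Take a smooth $\chi$ with compact support in $\operatorname{int}(I)\times(0,1)$, and set

$$
T(u,q)=\big(u,\ \Phi_{\chi(u,N(q))\tau/2}(q)\big),
$$

extended by the identity. For each $u$, this is the time-one Hamiltonian flow of a function of $N$. Thus $T$ is a diffeomorphism that preserves volume and plaques, so $T\in G$. It agrees with $H_R$ wherever $\chi=1$. By choosing $p$ and $\chi$, we can make $\mu(T\ne H_R)$ arbitrarily small.

Rigid motions of $\omega$ preserve the properties of a box. Any two points of a plaque can therefore be written as $u=0$, $q=(\pm L,0)$. They are then exchanged by such a map $T$, supported in the box.

**A common box.** Let $\Lambda$ be the leaf of $x$. Apply the last observation in boxes that avoid $x$. It shows that the subgroup of $G$ fixing $x$ has open orbits in $\Lambda\setminus\{x\}$. This set is connected because $\dim\Lambda\ge2$, so there is only one orbit.

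Hence some $S\in G$ fixes $x$ and moves $x'$ into the plaque of $x$ in a box $B$. Then $S^{-1}(B)$, with the pulled-back coordinates, is the required box.

**The swap.** Write $x,x'$ as $u=0$, $q=(\pm L,0)$. For small $\delta>0$, let

$$
R^\pm=[-\delta,\delta]^{d-2}\times[-(L\pm\delta),L\pm\delta]\times[-\delta,\delta].
$$

Then $H=H_{R^-}\circ H_{R^+}$ exchanges the two end cubes and fixes almost every other point. Composing approximations of the two half-turns approximates $H$. ∎

**Lemma B.3 (Rearranging leaves).** Let $k\le d-2$, and let $K$ be admissible. For every finite algebra $\mathcal D$ of Borel sets and every $\delta>0$, there is $T\in G$ with

$$
\Big|\mu(D\cap T^{-1}D')-\int_DK(x,D')\,\mu(dx)\Big|\le\delta\qquad\text{for all }D,D'\in\mathcal D.\tag{5}
$$

Consequently, there are $T_n\in G$ with $T_n\to K$.

*Proof.* Number the atoms of $\mathcal D$, and let the *colouring* $\kappa(x)$ be the number of the atom containing $x$. Let $X\sim\mu$ and $X'\sim K(X,\cdot)$.

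**A target colouring.** The conditional law of $X$ given $(\lambda(X),\kappa(X))$ is atomless. By the conditional probability integral transform, some Borel function of $X$ is uniform and independent of this pair. Using it as a source of randomness, we obtain a colouring $\kappa'$ with

$$
(\lambda(X),\kappa(X),\kappa'(X))\overset{d}{=}(\lambda(X),\kappa(X),\kappa(X')).
$$

Since $K$ is admissible, $\kappa$ and $\kappa'$ have the same conditional law given $\lambda$. To prove (5), it suffices to find $T\in G$ with $\mu(\kappa\circ T\ne\kappa')\le\delta$.

**A descent argument.** Colourings modulo null sets form a complete metric space under $\operatorname{dist}(\kappa_1,\kappa_2)=\mu(\kappa_1\ne\kappa_2)$. Let $O$ be the closure of $\{\kappa\circ T:T\in G\}$. It is invariant under composition with elements of $G$, and hence with the swaps of Lemma B.2. Every element of $O$ has the same conditional law given $\lambda$ as $\kappa'$.

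Ekeland's principle gives $\kappa_*\in O$ such that

$$
\operatorname{dist}(\kappa_1,\kappa')\ge\operatorname{dist}(\kappa_*,\kappa')-\tfrac14\operatorname{dist}(\kappa_1,\kappa_*)\qquad\text{for all }\kappa_1\in O.\tag{6}
$$

Suppose $\kappa_*\ne\kappa'$. Then for some colour $j$, the set $A=\{\kappa_*\ne j,\ \kappa'=j\}$ has positive measure. The disjoint set $A'=\{\kappa_*=j,\ \kappa'\ne j\}$ satisfies $\mu(A'\mid\lambda)=\mu(A\mid\lambda)$.

Almost every point of either set is a Lebesgue density point of that set, and the conditional laws are carried by leaves. So some leaf contains density points $x\in A$ and $x'\in A'$. Smooth coordinate changes preserve density points.

Let $H$ swap cubes $C,C'$ of measure $\alpha$ centred at $x,x'$, and let $\alpha\to0$. On $C\cup C'$, the colouring $\kappa_*$ differs from $\kappa'$ on a set of measure $(2-o(1))\alpha$. On the other hand, $\kappa_*\circ H=j=\kappa'$ on $C\cap A\cap H^{-1}A'$, which has measure $(1-o(1))\alpha$. Therefore

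$$
\operatorname{dist}(\kappa_*\circ H,\kappa')\le\operatorname{dist}(\kappa_*,\kappa')-(1-o(1))\alpha,\qquad
\operatorname{dist}(\kappa_*\circ H,\kappa_*)\le2\alpha .
$$

This contradicts (6). Hence $\kappa'\in O$, which proves (5).

**Convergence.** Apply (5) with $\delta=1/n$ to increasing finite algebras $\mathcal D_n$ that generate the Borel sets. The convergence defining $T_n\to K$ then holds for simple functions based on $\bigcup_n\mathcal D_n$. The general case follows by approximating first $\rho$ and then $f$ in $L^1(\mu)$, using $T_n\mu=K\mu=\mu$. ∎

**Lemma B.4 (Transport).** Let $\nu$ be regular, and let $K$ be a kernel with $K\nu$ absolutely continuous. There are diffeomorphisms $g_n\to K$ with $\mathrm{TV}(g_n\nu,K\nu)\to0$.

*Proof.* Gaussian smoothing gives regular laws $\nu_n$ within $1/n$ of $K\nu$ in TV. By maximal coupling, there is a coupling $\pi_n$ of $\nu$ and $\nu_n$ within $1/n$ of $\pi=\nu\otimes K$. By Greene–Shiohama, choose diffeomorphisms $S_n$ with $S_n\nu=\nu_n$.

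Apply (5) with $\nu$ in place of $\mu$ and with $s$ constant, so that $\mathbb R^d$ is a single leaf. Use the coupling $(\mathrm{id}\times S_n^{-1})\pi_n$, the algebra generated by $\mathcal D_n$ and $S_n^{-1}\mathcal D_n$, and $\delta=1/n$. For the resulting map $T_n$, put $g_n=S_n\circ T_n$. Then $g_n\nu=\nu_n$ and

$$
|\nu(D\cap g_n^{-1}D')-\pi(D\times D')|\le2/n\qquad\text{for all }D,D'\in\mathcal D_n .
$$

Approximate $\rho$ in $L^1(\nu)$ and then $f$ in $L^1(K\nu)$ by simple functions. Since $\nu_n\to K\nu$ in TV, this gives $g_n\to K$. ∎

### B.3 Proof of Theorem 3.1

**(a)** Every $T\in G$ is an admissible kernel, which gives "$\le$" in (1). Lemmas B.3 and B.1 give "$\ge$". Equation (2) follows because $(\theta,T\circ g)\in\Theta_{\rm eq}$ whenever $(\theta,g)\in\Theta_{\rm eq}$ and $T\in G$.

**(b)** Let $g$ and $g'$ be fitting decoders for the same $\theta$. Then $T=g'\circ g^{-1}$ preserves $P$. It therefore preserves $\mu$ and, almost everywhere, the posterior and $s$. By connectedness, it also preserves $\lambda$ almost everywhere. So $T$ is admissible and $\mathcal B(g'Q)\subseteq\mathcal B(gQ)$. Equality follows by symmetry.

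To prove (3), note that $Q'=KQ$ is equivalent to $\rho^{Q'}(X')=\mathbb E[\rho^Q(X)\mid X']$. Since $s(X)=s(X')$, Jensen's inequality gives "$\subseteq$".

Conversely, suppose the inequalities in (3) hold. Strassen's theorem couples the laws of $(s,\rho^Q)$ and $(s,\rho^{Q'})$ as vectors $(S,\rho)$ and $(S',\rho')$ with $\mathbb E[(S,\rho)\mid S',\rho']=(S',\rho')$. Since $S$ and $S'$ have the same law,

$$
\mathbb E\|S-S'\|^2=\mathbb E\|S\|^2-\mathbb E\|S'\|^2=0 .
$$

Given these vectors, draw $X$ from $\mu$ conditioned on $(s,\rho^Q)=(S,\rho)$. Independently, draw $X'$ from $\mu$ conditioned on $(s,\rho^{Q'})=(S',\rho')$. By connectedness, the resulting kernel is admissible. It satisfies $\mathbb E[\rho^Q(X)\mid X']=\rho^{Q'}(X')$, so $Q'\in\mathcal B(Q)$.

**(c)** The kernel $K_\lambda(x,\cdot)=\mu(\cdot\mid\lambda(x))$ is admissible, and $\mathcal R(\bar h;Q)=\mathcal R(h;K_\lambda Q)$. For $k\le d-2$, the claim follows from (2).

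For $k=r=d-1$, let $p$ be the density of $\mu$. The generalized cross product of $\nabla s_1,\dots,\nabla s_{d-1}$ is divergence-free, is tangent to the level sets, and vanishes exactly off $U$. Divide it by $p$. The resulting flow $T_t$ is complete because the level sets are compact. It preserves $\mu$ and the leaves, so $T_t\in G$.

By Sard's theorem, and because $s$ is a submersion on $U$, the value $s(x)$ is regular for almost every $x$. The leaf of such a point is a circle and a single periodic orbit.

For bounded $f$, the averages $\frac1n\int_0^nf(T_tx)\,dt$ therefore converge almost everywhere to a function that is constant on leaves. Each average has the same conditional expectation given $\lambda$ as $f$, so the limit is $K_\lambda f$. Applied to these averaging kernels, Lemma B.1 gives $\mathcal R(\bar h;Q)\le\sup_t\mathcal R(h;T_tQ)$. The claim follows. ∎

### B.4 Proof of Theorem 3.2

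Write $\nu\otimes s$ for the law with covariate marginal $\nu$ and posterior $s$. For any $s'$ with values in the simplex,

$$
\mathbb E_{\mu_\theta}\mathrm{TV}(s_\theta,s'\circ g)=\mathrm{TV}(gP_\theta,\ g\mu_\theta\otimes s').\tag{7}
$$

Let $K$ be a kernel with $K\mu_\theta$ absolutely continuous. With $Z\sim\mu_\theta$ and $X'\sim K(Z,\cdot)$, put

$$
\Delta(K)=\mathrm{TV}(K\mu_\theta,\mu)+\mathbb E\,\mathrm{TV}(s_\theta(Z),s(X')).
$$

Take $g_n\to K$ from Lemma B.4. By (7) and the triangle inequality,

$$
\mathrm{TV}(g_nP_\theta,P)\le\mathrm{TV}(g_n\mu_\theta,\mu)+\mathbb E\,\mathrm{TV}(s_\theta(Z),s(g_nZ)).
$$

The right side tends to $\Delta(K)$ by Lemma B.1, applied with target $s_\theta(Z)$, predictor $s$ and loss TV. A second application of Lemma B.1 gives

$$
\mathfrak R_\varepsilon(h)\ge\mathcal R(h;KQ)\qquad\text{for all }h,\ Q\in\mathcal Q_\theta\text{ and }\varepsilon>\Delta(K).\tag{8}
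$$

**(a)** Let $h$ be the algorithm's output averaged over samples of size $n$ from $P$. If $\mathrm{TV}(gP_\theta,P)\le\varepsilon'$, its expected test risk on samples from $gP_\theta$ is at least $\mathcal R(h;gQ)-n\varepsilon'$. For $0<\varepsilon'\le\varepsilon$, the supremum in (a) is thus at least $\mathfrak M_{\varepsilon'}-n\varepsilon'$. Let $\varepsilon'\downarrow0$.

**(b)** We have $\mathbb E_\mu\mathrm{TV}(\tilde s,s)\le2\varepsilon$. Let $p=\tilde s\mu$. By the Cauchy–Schwarz and McDiarmid inequalities, with probability at least $1-\delta$,

$$
\mathrm{TV}(\hat p,p)\le\tfrac12\sqrt{|\mathcal N|/n}+\sqrt{\log(1/\delta)/(2n)}\le\varepsilon .
$$

We work on this event.

*The objective bounds the risk.* Suppose $\mathrm{TV}(gP_\theta,P)\le\varepsilon$, and put $t=\tilde s\circ g$. By (7),

$$
\mathbb E_{\mu_\theta}\mathrm{TV}(s_\theta,t)\le\mathrm{TV}(gP_\theta,P)+\mathrm{TV}(P,\mu\otimes\tilde s)+\mathrm{TV}(\mu,g\mu_\theta)\le4\varepsilon .
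$$

Also $\mathrm{TV}(t\mu_\theta,\hat p)\le2\varepsilon$. So $(\theta,t)$ is compatible, and $\mathfrak R_\varepsilon(\hat h)\le W(\hat\phi)$.

*Every predictor yields a good head.* For $j\in\mathcal N$, let $\mu_j=\mu(\cdot\mid\tilde s=j)$, or $\mu_j=\mu$ if $p_j=0$. Given any predictor $h$, define $\phi_h(j)=\int h(x,\cdot)\,\mu_j(dx)$.

Fix a compatible pair $(\theta,t)$. Put $p'=t\mu_\theta$ and $K(z,\cdot)=\mu_{t(z)}$. Then $\mathrm{TV}(K\mu_\theta,\mu)\le\mathrm{TV}(p',p)\le3\varepsilon$. The numbers $\alpha_j=\int\mathrm{TV}(j,s)\,d\mu_j$ lie in $[0,1]$, and $\sum_jp_j\alpha_j\le2\varepsilon$. Hence

$$
\mathbb E\,\mathrm{TV}(s_\theta(Z),s(X'))\le4\varepsilon+\sum_jp'_j\alpha_j\le4\varepsilon+2\varepsilon+3\varepsilon .
$$

Thus $\Delta(K)\le12\varepsilon$. Since $\mathcal R(h;KQ)=\mathcal R(\phi_h\circ t;Q)$, inequality (8) gives

$$
W(\hat\phi)\le W(\phi_h)\le\mathfrak R_{13\varepsilon}(h).
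$$

Taking the infimum over $h$ proves the upper bound. The lower bound holds by definition.

**(c)** For $\theta\in\Theta_P$, let $K(z,\cdot)=\mu(\cdot\mid s=s_\theta(z))$. Then $\Delta(K)=0$. Moreover, $\mathcal R(h;KQ)=\mathcal R(\phi\circ s_\theta;Q)$ for the head $\phi=\mathbb E_\mu[h\mid s]$, which does not depend on $\theta$. So (8) gives (4).

Now assume compactness, and first let $\phi$ be continuous. Choose $\theta_n$, $g_n$ and $Q_n\in\mathcal Q_{\theta_n}$ with

$$
\mathrm{TV}(g_nP_{\theta_n},P)\le1/n,\qquad\mathcal R(\phi\circ s;g_nQ_n)\ge\mathfrak M_+-1/n .
$$

Along a subsequence, $(P_{\theta_n},Q_n)\to(P_\theta,Q)$ in TV for some $\theta$ and $Q\in\mathcal Q_\theta$. Then $g_nP_\theta\to P$ in TV.

By (7), $s\circ g_n\to s_\theta$ in $\mu_\theta$-probability. Since the law of $s\circ g_n$ tends to that of $s(X)$, we get $\theta\in\Theta_P$. By absolute continuity, the convergence also holds in $Q$-probability. Therefore $\mathfrak M_+\le\mathcal R(\phi\circ s_\theta;Q)$.

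For a Borel head $\phi$, the theorems of Lusin and Tietze give continuous heads $\phi_n$ with $\mu(\phi_n\circ s\ne\phi\circ s)\to0$. The same probability is obtained for $s_\theta$ under $\mu_\theta$, for every $\theta\in\Theta_P$.

Compactness also makes absolute continuity uniform. Indeed, if $\mu_{\theta_n}(B_n)\to0$ and $(P_{\theta_n},Q_n)\to(P_\theta,Q)$, then $\mu_\theta(B_n)$, $Q(Z\in B_n)$ and $Q_n(Z\in B_n)$ tend to zero in turn. Hence the supremum in (4) for $\phi_n$ converges to that for $\phi$, and equality follows. ∎

### B.5 Proof of Theorem 3.3

Since $Y=b^\top\eta+\beta^\top A+\sigma\zeta$, the robust risk of $u^\top Z$ in a fixed model is

$$
\sigma^2+\|b-u\|^2+(\beta-u)^\top M(\beta-u).\tag{9}
$$

**Mean shifts: identifiable features.** Let $z=g^{-1}(x)$. The log-density ratio of environment $e$ to environment $0$, centred under environment $0$, is $a_e^\top z$. The regression function in environment $0$ is $b^\top z$. These functions of $x$ are shared by all equivalent models. So is their covariance matrix in environment $0$, which is the Gram matrix of $a_1,\dots,a_m,b$.

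Rotating a model's latent space changes neither its observed training law nor its observed robustness set. We may thus assume that all equivalent models have the same $a_e$ and $b$. They also share the residual variance $\sigma^2$ and the means $\mathbb E[Y\mid E=e]=\beta^\top a_e$.

Their causal coefficients are therefore $\beta_{\mathcal S}+\alpha$, with $\alpha\in\mathcal S^\perp$ and $\|\alpha\|\le C_{\ker}$. Every such $\alpha$ occurs with the true decoder, by taking $c=b-\beta_{\mathcal S}-\alpha$.

For $u\in\mathcal S+\mathbb Rb$, the predictor $h_u(x)=u^\top g^{-1}(x)$ is the same in all these models. It is an affine combination of the regression function and the logits. Maximizing (9) over $\alpha$ gives $\mathfrak R(h_u)=F(u)$. This applies in particular to

$$
u^*=(I+\gamma M_{\rm seen})^{-1}(b_{\mathcal S}+\gamma M_{\rm seen}\beta_{\mathcal S})+\frac{(\|b_\perp\|-\gamma'C_{\ker})_+}{1+\gamma'}\,v,
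$$

where $v\in\mathcal S^\perp$ is a unit vector with $b_\perp=\|b_\perp\|v$.

**Mean shifts: lower bound.** Fix the true decoder, and let $A\sim N(0,M)$ be independent of a random $\alpha$. If $\|b_\perp\|\ge\gamma'C_{\ker}$, take $\alpha=-C_{\ker}v$. Otherwise, take $\alpha=\pm C_{\ker}v$ with mean $-b_\perp/\gamma'$.

Under this mixture, $\mathbb E[Y\mid Z]$ is linear with coefficient

$$
(I+M)^{-1}\big(b+M(\beta_{\mathcal S}+\mathbb E\alpha)\big)=u^* .
$$

In both cases, $\|\alpha-u^*_\perp\|=C_{\ker}+\|u^*_\perp\|$ almost surely. By (9), the Bayes risk is $F(u^*)$. This bounds the worst-case risk of every predictor from below, even when $g$ is known. When $g$ is known, $F(u)$ is the worst-case risk of $u^\top Z$ for every $u$, so $F(u^*)=\min F$. This proves (a).

**Variance shifts: generic ranks.** We may take $g^\star=\mathrm{id}$. Put $D_e=I-(I+\Sigma_e)^{-1}\succ0$. The log-density ratios are $\frac12z^\top D_ez$ plus constants. Given $Z=z$ and $E=e$, the label is Gaussian with mean $(b-D_ec)^\top z$ and constant variance, where $D_0=0$. Hence Assumption 3.1 holds with

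$$
s(z)=\big(b^\top z,\ (c^\top D_ez,\ z^\top D_ez)_{e=1}^m\big)\in\mathbb R^{2m+1}.
$$

The level sets of $s$ are compact. The rows of $Ds(z)$ are proportional to $b$, $D_ec$ and $D_ez$.

For almost all parameters, the following statements hold for almost every $z$.

1. If $2m+1\ge d$, the rows span $\mathbb R^d$.
2. If $2m+2\le d$, the rows and $\beta$ are linearly independent.
3. If $2m+3\le d$, the rows, $\beta$ and $z$ are linearly independent.

The relevant minors are polynomials in $\beta,c,z$ and the $D_e$, and $\Sigma_e\mapsto D_e$ is a diffeomorphism onto an open set. So one example with symmetric $D_e$ suffices in each case.

Let $\iota_j$ be the standard basis vectors, with $\iota_j=0$ for $j>d$, and take $c=\iota_1$ and $z=\iota_2$. The columns $D_ec$ and $D_ez$ are then arbitrary, subject to $(D_ec)_2=(D_ez)_1$.

- For statement 1, take $b=\iota_2$, $D_1c=\iota_1$ and $D_1z=\iota_3$. For $e\ge2$, take $D_ec=\iota_{2e}$ and $D_ez=\iota_{2e+1}$.
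- For statements 2 and 3, take $D_ec=\iota_{2e+1}$ and $D_ez=\iota_{2e+2}$, with $\beta=\iota_2$ and $\beta=\iota_{2m+3}$ respectively.

**The case $2m+1\ge d$.** Let $(\theta',g')$ be an equivalent model, with polynomial map $s'$, and put $T=g'^{-1}$. Equality of the posteriors gives $s'\circ T=s$, up to additive constants in the quadratic coordinates. These coordinates are positive definite forms and $T$ is bijective. So the constants vanish and $T(0)=0$.

By homogeneity, $T_t(z)=T(tz)/t$ also satisfies $s'\circ T_t=s$ for $0<t\le1$. As $t\to0$, it tends to the linear map $J=DT(0)$, so $s'\circ J=s$. Thus $t\mapsto J^{-1}T_t(z)$ is a continuous path in a level set of $s$, starting at $z$.

If $Ds(z)$ has rank $d$, then $z$ is isolated in its level set, and the path is constant. By statement 1, $T=J$ on a dense set, and hence everywhere.

Since $J$ preserves $N(0,I)$, it is orthogonal. From $s'\circ J=s$ we obtain $D'_e=JD_eJ^\top$, $c'=Jc$ and $b'=Jb$. The residual variance gives $\sigma'^2=\sigma^2$. So all equivalent models have the same observed robustness set.

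The minimum of (9) is $\sigma^2+\|c\|^2-c^\top(I+M)^{-1}c$. This is also the Bayes risk for $A\sim N(0,M)$, so it equals $\mathfrak M$.

**The case $2m+1<d$.** In every equivalent model, the zero predictor has robust risk

$$
\mathbb E[Y^2\mid E=0]+\gamma\sum_ew_e\big(\mathbb E[Y^2\mid E=e]-\mathbb E[Y^2\mid E=0]\big).
$$

Hence $\mathfrak M=O(\gamma)$.

For the lower bound, let $m_0>0$ be the smallest eigenvalue of $\sum_{e\ge1}w_e\Sigma_e$. Let $Q$ be the test law with $A\sim N(0,\gamma m_0I)$. Put $\tau^2=1+\gamma m_0$ and $u_\tau=\beta+c/\tau^2$. Under $Q$, we have $Z\sim N(0,\tau^2I)$ and $\mathbb E[Y\mid Z]=u_\tau^\top Z$.

By statement 2, $k=r=2m+1\le d-1$, so Theorem 3.1(c) applies. It suffices to consider predictors that are constant on leaves. Let $\mathcal H\subset L^2(N(0,I))$ be the closed subspace of functions of $\lambda$. Dilations map leaves to leaves, so

$$
\mathfrak M\ \ge\ \tau^2\operatorname{dist}^2(u_\tau^\top z,\mathcal H)=\tau^2\big(\operatorname{dist}^2(\beta^\top z,\mathcal H)+o(1)\big).
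$$

If $\beta^\top z$ belonged to $\mathcal H$, Fubini's theorem and continuity would make it constant on plaques. Then $\beta$ would lie in the row space of $Ds(z)$ throughout $U$, contradicting statement 2. So the distance is positive and $\mathfrak M\gtrsim\gamma$. The argument applies equally when $\Theta=\{\theta^\star\}$.

**Decoders near the identity.** Let $2m+3\le d$, and fix $z_0$ as in statement 3. Add linear forms to the components of $s$ and $\|z\|^2$ to obtain $d-1$ homogeneous polynomials whose gradients at $z_0$, together with $\beta$, form a basis.

The cross product of these gradients is a homogeneous divergence-free field. It is tangent to the level sets of $s$ and of $\|z\|^2$, and it is not orthogonal to $\beta$ at $z_0$. Multiply it by a smooth function of $\|z\|^2$ so that it vanishes near $0$ and is homogeneous of degree one on $\{\|z\|\ge1\}$, where the multiplier is positive.

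The new field is divergence-free and has bounded derivative. Its flow $T_t$ preserves volume, $\|z\|$ and $s$. It therefore preserves $P$ and the covariate marginal of the test law $Q$ above.

Fix $t>0$ small. Then $\sup\|DT_t-I\|\le\delta$, the map $T_t$ is positively homogeneous outside the unit ball, and $\beta^\top T_tz\ne\beta^\top z$ on a nonempty open cone there.

The laws $Q$ and $T_tQ$ share their covariate marginal and have regression functions $u_\tau^\top x$ and $u_\tau^\top T_t^{-1}x$. Under one of them, any predictor has risk at least

$$
\tfrac14\,\mathbb E_Q\big(u_\tau^\top(T_tZ-Z)\big)^2\ \gtrsim\ \tau^2\qquad\text{as }\gamma\to\infty .
$$

This proves the last claim. ∎
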